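# Optimal sampling requires suboptimal score matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model is trained once and then sampled many times. Statistical theory usually judges it as a density estimator, and by that standard diffusion models with minimax optimal scores are optimal. This paper judges the samples themselves and reaches a different answer.

A model is fitted to $n$ observations from an $\alpha$-Hölder density $f$ on $[0,1]^d$, bounded above and below, and $m$ independent samples are drawn from it. An auditor who knows $f$ sees these samples and $\ell$ randomly chosen training points. We prove that the minimax total variation distance between what the auditor sees and $m+\ell$ fresh draws from $f$ has order
$$1\wedge\frac{m(m+\ell)}{n}\wedge\sqrt m\Big(\frac{m+\ell}{n^2}\Big)^{\frac{\alpha}{2\alpha+d}}$$
for all $\alpha>0$, $d\ge1$ and $m+\ell\ge2$. Density estimation is the case $(m,\ell)=(1,n)$. For $\ell=0$, the largest undetectable synthetic sample has size $\sqrt n\vee n^{4\alpha/(4\alpha+d)}$, and memorizing the training set attains this size exactly when $\alpha\le d/4$. Every diffusion model with minimax optimal scores is detected at the polynomially smaller size $n^{2\alpha/(2\alpha+d)}$. The optimal rate is attained by a diffusion model whose score overfits by a prescribed amount, and we find the sharp trade-off between the two goals.

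The lower bounds rest on a birthday inequality for arbitrary mixtures of product measures and on a stopped version of the score attack.

## 1 Introduction

Diffusion models are built to produce data. Their statistical analysis has concentrated on a related task: showing that the fitted distribution, conditionally on the training set, is close to the truth. Dou, Kotekal, Xu and Zhou [12] brought this analysis to a sharp form. They found the minimax rate of score estimation at each noise level, showed that it yields the minimax rate of density estimation, and took this as the meaning of optimal sampling.

A user of synthetic data sees a finite sample and rarely has the whole training set. The guarantee such a user needs is that any procedure behaves on the synthetic sample as it would on a real one. This is a statement about the joint law of the samples, with the randomness of the training data included. We determine its minimax rate and ask which diffusion models attain it.

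### 1.1 Background on diffusion models

Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. Write $p(\cdot,t)=f*\varphi_t$ and $s(\cdot,t)=\nabla\log p(\cdot,t)$. Given a score estimator $\hat s$ and a horizon $T$, a diffusion model solves
$$\mathrm dZ_\tau=\hat s(Z_\tau,T-\tau)\,\mathrm d\tau+\mathrm dW_\tau,\qquad Z_0\sim\mathcal N(0,TI_d),\tag{1}$$
and outputs $Z_T$, or $Z_{T-t_0}$ if it stops early. We only consider estimators for which (1) is well posed. Let $Q$ be the law of $Z_T$ given $\hat s$. For $f$ supported on $[0,1]^d$, Girsanov's theorem gives [9, 12]
$$\mathrm{KL}(f\|Q)\le\frac d{2T}+\frac12\int_0^T\!\!\int|\hat s(x,t)-s(x,t)|^2p(x,t)\,\mathrm dx\,\mathrm dt.\tag{2}$$
If $\hat s(\cdot,t)=\nabla\log(\hat q*\varphi_t)$ for a density $\hat q$ on the cube, the double integral is at most $2\,\mathrm{KL}(f\|\hat q)$, by de Bruijn's identity for relative entropy [23].

### 1.2 Related work

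Oko et al. [19] and Zhang et al. [25] proved that diffusion models are nearly minimax density estimators, and Wibisono et al. [24] studied optimal score estimation. For Hölder densities bounded below, Dou et al. [12] obtained the minimax score matching risk
$$\frac1{nt^{d/2+1}}\wedge\Big(n^{-\frac{2(\alpha-1)}{2\alpha+d}}+t^{\alpha-1}\Big)\quad(t\le1),\qquad\quad\frac1{nt^2}\quad(t>1),\tag{3}$$
with full proofs for $d=1$ and sketches for $d>1$. The integral of (3) has order $n^{-2\alpha/(2\alpha+d)}$, so (2) gives the optimal density estimation rate. Later work such as [6, 18] also measures the fitted law conditionally on the data. Under that criterion, Singh et al. [21] showed that sampling and density estimation are minimax equivalent.

The unconditional criterion has appeared in other problems. Sample amplification [4, 5] asks for more than $n$ outputs that pass as real. The outputs may be arbitrarily dependent, so any $m\le n$ is trivial there, whereas a fitted model produces conditionally independent outputs. Awan and Cai [3] showed that $n$ draws from a fitted parametric model do not approach a real sample in total variation. For resampling from the empirical distribution, the bounds $m^2/n$ and, on $k$ symbols, $m\sqrt k/n$ follow from Diaconis and Freedman [11] and Stam [22]. Han and Niles-Weed [16] proved noisy versions. Those upper bounds leave open whether a different fitted model can do better.

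Raskhodnikova et al. [20] showed that producing one private sample can be easier than private learning. The preprint [27] studies how the power of membership inference depends on the number of released records. The preprint [26] concerns the price of novelty and privacy requirements in generative sampling; its full text was not available for a detailed comparison. Our samplers are subject to no such requirement.

Several ideas in the proofs have earlier sources. The collision statistic goes back to Goldreich and Ron [15], and Arora and Zhang [2] used a birthday test on generative models. One lower bound builds on tracing and the score attack [8, 13]. The chain rule argument in the upper bound is in the spirit of [14]. The trade-off in Section 3.3 is related to the bias–variance lower bounds of [10]. To our knowledge, the rate below is new.

### 1.3 Main contributions

Fix $\alpha,L>0$ and $0<c_0<1<C_0$. Let $\mathcal F_\alpha$ be the set of densities on $[0,1]^d$ with $c_0\le f\le C_0$ whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. This is the class of [12], up to rescaling and the convention at integer $\alpha$. The proofs work under either convention. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha,d,L,c_0,C_0$.

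A *sampler* is a possibly randomized rule that maps $X_1,\dots,X_n\overset{iid}\sim f$ to a probability measure $Q$ on $\mathbb R^d$. Given the data and $Q$, draw $Y_1,\dots,Y_m\overset{iid}\sim Q$. Independently, draw distinct indices $I_1,\dots,I_\ell$ uniformly from $\{1,\dots,n\}$; these training points are *disclosed*. Define
$$\mathcal E_f(Q)=\mathrm{d_{TV}}\Big(\mathrm{Law}(X_{I_1},\dots,X_{I_\ell},Y_1,\dots,Y_m),\ f^{\otimes(\ell+m)}\Big),\qquad\mathcal E(Q)=\sup_{f\in\mathcal F_\alpha}\mathcal E_f(Q).$$
If $\mathcal E(Q)\le\delta$, every test or confidence set keeps its level, up to $\delta$, when the synthetic sample is used as real data. The disclosed points allow the auditor to look for copying as well.

**Theorem 1.** *For all $m\ge1$ and $0\le\ell\le n$ with $m+\ell\ge2$,*
$$\inf_Q\mathcal E(Q)\asymp\rho:=1\wedge\frac{m(m+\ell)}n\wedge\sqrt m\Big(\frac{m+\ell}{n^2}\Big)^{\frac\alpha{2\alpha+d}}.\tag{4}$$
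*The infimum is over all samplers, and its order is attained by a diffusion model.*

In the excluded case $(m,\ell)=(1,0)$, the empirical distribution has error zero.

**Remark 1.** For $(m,\ell)=(1,n)$ and a nonrandomized rule, $\mathcal E_f(Q)=\mathbb E\,\mathrm{d_{TV}}(Q,f)$, and (4) is the rate $n^{-\alpha/(2\alpha+d)}$ of [12]. Density estimation is thus sampling against an auditor who holds the entire training set.

**Remark 2.** Take $\ell=0$ and a small fixed error. The largest achievable sample size is
$$m^*\asymp\sqrt n\vee n^{\frac{4\alpha}{4\alpha+d}}.$$
The second exponent is that of goodness-of-fit testing [17] and quadratic functional estimation [7]. For a Lipschitz density on an interval, $m^*\asymp n^{4/5}$. Optimal score matching gives $n^{2/3}$, and resampling the data gives $n^{1/2}$.

**Remark 3.** For $\ell=0$ there is a transition at $\alpha=d/4$. If $\alpha\le d/4$, memorizing the training set is rate optimal for every $m$. If $\alpha>d/4$, it is beaten for $n^{2d/(4\alpha+3d)}\ll m\ll m^*$, and the sampler that beats it is a consistent density estimator.

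**Remark 4.** Every diffusion model that attains (3) has error of order $1\wedge\sqrt m\,n^{-\alpha/(2\alpha+d)}$, whatever $\ell$ is (Corollary 5). The third term of (4) is smaller than $\sqrt m\,n^{-\alpha/(2\alpha+d)}$ by the factor $((m+\ell)/n)^{\alpha/(2\alpha+d)}$. Hence, whenever $\rho\to0$, optimal score matching gives optimal sampling if and only if $\ell\asymp n$.

## 2 Methodology

Throughout, put
$$P=m(m+\ell),\qquad k_*=\Big(\frac{n^2}{m+\ell}\Big)^{\frac d{2\alpha+d}}.$$
Up to a constant, $P$ counts the pairs of visible points that involve a generated sample. A sampler that resolves $k$ cells will have error $\sqrt m\,k^{-\alpha/d}+\sqrt{Pk}/n$. At $k=k_*$, both terms equal the third term of (4).

Each construction below specifies a data-dependent probability measure $\nu$ on the cube. We then run (1) with $T=n^2$ and $\hat s(\cdot,t)=\nabla\log(\nu*\varphi_t)$.

### 2.1 Memorization regime

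Let $\nu=\frac1n\sum_i\delta_{X_i}$ and run (1) up to time $T$. Here $\hat s$ is the unrestricted minimizer of the empirical denoising score matching loss, and the output is a training point.

### 2.2 Generalization regime: $\alpha\le1$

Use the same score, but stop at $t_0=k^{-2/d}$. Fold the output into the cube by the map $F$ that sends each coordinate $x$ to $\operatorname{dist}(x,2\mathbb Z)$. For $k=k_*$,
$$t_0=\Big(\frac{m+\ell}{n^2}\Big)^{\frac2{2\alpha+d}}.$$
Optimal score matching abandons the empirical score at $t\asymp n^{-2/(2\alpha+d)}$. When $m+\ell\ll n$, the optimal sampler follows it to a much smaller noise level.

### 2.3 Generalization regime: general $\alpha$

Higher smoothness calls for signed kernels, but $\nu$ must be nonnegative. Taking a positive part would add bias, which is amplified by $\sqrt m$. We instead clip wavelet coefficients whose estimates have been symmetrized by random signs.

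Let $V_j$ be the functions that are polynomials of degree at most $\lfloor\alpha\rfloor$ on each of the $k_j=2^{jd}$ dyadic cubes of level $j$. Fix an orthonormal basis $\psi^1,\dots,\psi^B$ of $V_1\ominus V_0$, as in [1], with $\|\psi^b\|_\infty\le K$. Let $\psi_A^b$ be $\psi^b$ rescaled to the dyadic cube $A$, with its height unchanged. If $f_{j_0}$ is the projection of $f$ on $V_{j_0}$, then
$$f=f_{j_0}+\sum_{j\ge j_0}\sum_{b\le B}\ \sum_{A\text{ of level }j}\beta_A^b\psi_A^b,\qquad\beta_A^b=k_j\int f\psi_A^b.$$
Taylor's theorem gives $|\beta_A^b|\le C_12^{-j\alpha}$. Fix the constant $j_0$ so that $BKC_1\sum_{j\ge j_0}2^{-j\alpha}\le c_0/8$.

**Algorithm 1.** The input is the data and a number $1\le k\le c_1n$.

1. Let $J$ be the least integer $J\ge j_0$ with $k_J\ge k$. For each $j_0\le j<J$ and $b\le B$, reserve a separate group of $n_j=\lfloor\gamma_0n2^{-(J-j)d/4}\rfloor$ observations. The constant $\gamma_0$ is chosen so that at least $n/2$ observations remain. Put $L_j=n_j/k_j$.
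2. From the remaining observations, form the unbiased projection estimator $\tilde g$ of $f_{j_0}$. Let $\hat g$ be its $L^2$ projection onto $\{g\in V_{j_0}:\int g=1,\ g\ge c_0/2\}$.
3. For each $X_i$ in group $(j,b)$, lying in the level $j$ cube $A$, draw a sign $\varepsilon_i$ with conditional mean $\psi_A^b(X_i)/K$. Put $\tilde\beta_A^b=(K/L_j)\sum_{i:X_i\in A}\varepsilon_i$, where the sum is over that group.
4. Clip $\tilde\beta_A^b$ to $[-a_j,a_j]$, with $a_j=C_12^{-j\alpha}+L_j^{-1/4}$, and call the result $\hat\beta_A^b$.
5. Let $\nu$ have density $\hat q=\hat g+\sum_{j_0\le j<J}\sum_{b,A}\hat\beta_A^b\psi_A^b$, and run (1) up to time $T$.

We have $L_j\asymp(n/k)2^{3(J-j)d/4}$. Choose $c_1$ so small that $BK\sum_jL_j^{-1/4}\le c_0/8$ and $K/L_j\le L_j^{-1/4}/2$ for all $j$. Then $\hat q$ is always a density, and $\hat q\ge c_0/4$.

## 3 Main results

### 3.1 Sampling upper bound

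**Theorem 2.**

1. *The sampler of Section 2.1 satisfies $\mathcal E(Q)\lesssim P/n$.*
2. *For $\alpha\le1$ and $k\ge1$, the sampler of Section 2.2 satisfies*
$$\mathcal E(Q)\lesssim\sqrt m\,k^{-\alpha/d}+\frac{\sqrt{Pk}}n.\tag{5}$$
3. *For $\alpha>0$ and $1\le k\le c_1n$, Algorithm 1 satisfies (5). Moreover, $\mathbb E\,\mathrm{KL}(f\|\hat q)\lesssim k^{-2\alpha/d}+k/n$ for all $f\in\mathcal F_\alpha$.*

This gives the upper bound in Theorem 1. If $\rho\ge c_1$ there is nothing to prove, and if $\rho=P/n$ we use part 1. Otherwise $\rho=\sqrt m\,k_*^{-\alpha/d}=\sqrt{Pk_*}/n\le1\wedge(P/n)$. Then $1\le k_*\le P$, so $k_*\le\sqrt{Pk_*}=\rho n\le c_1n$, and part 3 applies with $k=k_*$. For $\alpha\le1$, part 2 applies as well.

### 3.2 Sampling lower bound

**Theorem 3.** *Let $k$ be the $d$-th power of a positive integer, and let $Q$ be any sampler.*

1. *If $m\ge2$ and $k\le m^2$, then $\mathcal E(Q)\gtrsim1\wedge\sqrt m\,k^{-\alpha/d}\wedge(m\sqrt k/n)$.*
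2. *If $\ell\ge1$ and $k\le m\ell$, then $\mathcal E(Q)\gtrsim1\wedge\sqrt m\,k^{-\alpha/d}\wedge(\sqrt{m\ell k}/n)$.*

To obtain the lower bound in Theorem 1, put $P'=m(m\vee\ell)\asymp P$. Use part 1 if $m>\ell$, which forces $m\ge2$, and part 2 otherwise. If $k_*\ge1$, let $k$ be the largest $d$-th power not exceeding $k_*\wedge P'$. Then $\sqrt m\,k^{-\alpha/d}\ge\rho$ and $\sqrt{P'k}/n\gtrsim(\sqrt{Pk_*}\wedge P)/n\ge\rho$. If $k_*<1$, then $P>n^2$, and $k=1$ gives $\mathcal E(Q)\gtrsim1$.

### 3.3 Score matching versus sampling

Let $\mathcal R(\hat s)$ be the supremum over $\mathcal F_\alpha$ of the expected double integral in (2). Write $H^2(Q,f)=\int(\sqrt{\mathrm dQ}-\sqrt{f\,\mathrm dx})^2$.

**Theorem 4.** *There is $c_2>0$ such that the following holds for all $n\ge2$, $m\ge1$, $0\le\ell\le n$ and $n^{-2\alpha/(2\alpha+d)}\le r\le c_2/\log n$.*

1. *Every sampler with $\sup_f\mathbb EH^2(Q,f)\le r$ satisfies*
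$$\mathcal E(Q)\gtrsim1\wedge\sqrt m\,(nr)^{-\alpha/d}.\tag{6}$$
*So does every diffusion model run up to a time $T\ge1/r$ with $\mathcal R(\hat s)\le r$.*
2. *If $nr\le k_*$, Algorithm 1 with $k=nr$ has $\mathcal R(\hat s)\lesssim r$ and attains (6) up to a constant.*

Thus a larger score matching risk buys a smaller sampling error, until the risk reaches $k_*/n$. For example, if $\alpha>d/4$, generating $m\asymp n^{4\alpha/(4\alpha+d)}$ samples with small error requires $\mathcal R(\hat s)\gtrsim n^{-(4\alpha-d)/(4\alpha+d)}$. This is polynomially larger than the minimax value.

**Corollary 5.** *Suppose $\hat s$ attains (3) at every $t$, uniformly over $\mathcal F_\alpha$ and up to a fixed constant, and let $T\ge n$. For large $n$ and all $m,\ell$, the resulting diffusion model has*
$$\mathcal E(Q)\asymp1\wedge\sqrt m\,n^{-\frac\alpha{2\alpha+d}}.$$

## 4 Proof sketch

This section explains the ideas. Complete proofs are in the appendices.

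### 4.1 Upper bound

Bias and variance enter the sampling error differently. The bias is the same in every training run, so the auditor knows where to look for it. It costs $\sqrt m\,k^{-\alpha/d}$.

The stochastic error has squared norm $k/n$, but its direction is unknown to the auditor. Each visible point reveals about a fraction $1/n$ of it. Predicting the next generated sample therefore gains about $(m+\ell)k/n^2$ in relative entropy, and the chain rule gives a total of $Pk/n^2$. Density estimation balances squared bias against the full variance $k/n$, which oversmooths when $m+\ell\ll n$.

### 4.2 Lower bound

We perturb the uniform density by $k$ bumps of height $\eta$. A sampler with error much smaller than $\eta\sqrt m$ must follow the bumps on average. Since the data barely reveal them, it must also follow the noise in the data. We detect this noise in two ways: through collisions among generated samples, and through correlation with the disclosed points.

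Moment calculations do not suffice for total variation, because a sampler may behave wildly on rare training sets. The tests must be bounded and still sensitive to first order when the error is small. For collisions we use a sine of the collision count. For disclosed points we integrate by parts in the parameter along a vector field that is switched off when the test statistic becomes large.

## 5 Discussion of the sampling model

The proof of Theorem 3(2) does not use conditional independence of the outputs. Hence, for $\ell\ge m$, (4) is also the minimax rate among all mechanisms that release $m$ points, including those that perturb or subsample the training set. For $\ell<m$, the requirement that samples come from one fitted model matters.

Our auditor knows $f$ and has unlimited computation. Weaker auditors could allow larger synthetic samples. Also, the optimal score for $\alpha>1$ is an explicit plug-in estimator, as in the low noise regime of [12]. Whether trained neural networks reach the same trade-off is open.

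## A Proof details for upper bound

### A.1 Basic settings

Unmarked norms are $L^2$ or Euclidean norms. If (1) is started from $\nu*\varphi_T$, it is the time reversal of Brownian motion started from $\nu$. Its law at time $T-t_0$ is then $\nu*\varphi_{t_0}$, and its law at time $T$ is $\nu$.

By convexity, $\mathrm{KL}(\nu*\varphi_T\|\varphi_T)\le d/(2T)$. By Pinsker's inequality, changing the initialization of all $m$ runs changes $\mathcal E_f$ by at most $\sqrt{md}/(2n)$. This is absorbed in every bound of Theorem 2, so we assume the exact initialization.

*Proof of Theorem 2(1).* Each $Y_i$ is a training point with an independent uniform index. Conditionally on these indices and the disclosed ones all being distinct, the auditor sees exactly $f^{\otimes(\ell+m)}$. They fail to be distinct with probability at most $P/n$. ∎

In the other two parts, $Q$ has a density $\hat q$. Put $\bar q=\mathbb E\hat q$. Let $\mathcal G$ be generated by the disclosed indices, the disclosed observations, and any signs attached to them. Let $\mathcal H_i=\sigma(\mathcal G,Y_1,\dots,Y_{i-1})$. The conditional density of $Y_i$ given $\mathcal H_i$ is $\mathbb E[\hat q|\mathcal H_i]$. The triangle inequality, Pinsker's inequality and the chain rule give
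$$\mathcal E_f(Q)\le\sqrt{m\,\mathrm{KL}(\bar q\|f)}+\Big(\sum_{i\le m}\mathbb E\,\mathrm{KL}\big(\mathbb E[\hat q|\mathcal H_i]\,\big\|\,\bar q\big)\Big)^{1/2}.$$
Since $\mathrm{KL}\le\chi^2$ and $f\ge c_0$, (5) follows once we show
$$\|\bar q-f\|\lesssim k^{-\alpha/d},\qquad\mathbb E\,\mathrm{KL}\big(\mathbb E[\hat q|\mathcal H_i]\,\big\|\,\bar q\big)\lesssim\frac{(m+\ell)k}{n^2}.\tag{7}$$

### A.2 The early stopped empirical score

*Proof of Theorem 2(2).* Let $\kappa(x,\cdot)$ be the density of $F(x+\sqrt{t_0}Z)$, with $Z$ standard Gaussian. It is the product over coordinates of $\sum_{z\in2\mathbb Z}[\varphi_{t_0}(y-x+z)+\varphi_{t_0}(y+x+z)]$. Hence $\kappa$ is symmetric and $\kappa\lesssim t_0^{-d/2}=k$.

We have $\hat q=\frac1n\sum_j\kappa(X_j,\cdot)$. By symmetry, $\bar q(y)=\mathbb Ef(F(y+\sqrt{t_0}Z))\ge c_0$. Since $F$ is 1-Lipschitz and fixes the cube, $|\bar q-f|\lesssim t_0^{\alpha/2}=k^{-\alpha/d}$. Also $\chi^2(\kappa(x,\cdot)\|\bar q)\lesssim k$, so $\mathbb E\,\mathrm{KL}(\hat q\|\bar q)\lesssim k/n$.

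Let $\pi_j$ be the conditional law of $X_j$ given $\mathcal H_i$, and let $\pi_j\kappa=\int\kappa(x,\cdot)\,\pi_j(\mathrm dx)$. Then $\mathbb E[\hat q|\mathcal H_i]/\bar q=1+u+v$, where
$$u=\frac1n\sum_{j\text{ disclosed}}\Big(\frac{\kappa(X_j,\cdot)}{\bar q}-1\Big),\qquad v=\frac1n\sum_{j\text{ undisclosed}}\Big(\frac{\pi_j\kappa}{\bar q}-1\Big).$$
Each of $u$, $v$ and $u+v$ is at least $-1$. On $[-1,\infty)$, the convex function $\Phi(x)=(1+x)\log(1+x)-x$ is comparable to $|x|\log(1+|x|)$. Therefore $\Phi(u+v)\lesssim u^2+\Phi(v)$.

The disclosed points are independent, so $\mathbb E\int u^2\bar q\lesssim\ell k/n^2$. By convexity and data processing, $\int\Phi(v)\bar q\le\frac1n\sum_{j\text{ undisclosed}}\mathrm{KL}(\pi_j\|f)$. The undisclosed points are independent given $\mathcal G$, so the expectation of this bound is at most
$$\frac1nI(X_1,\dots,X_n;Y_1,\dots,Y_m\,|\,\mathcal G)\le\frac mn\,\mathbb E\,\mathrm{KL}(\hat q\|\bar q)\lesssim\frac{mk}{n^2}.$$
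The relative entropy in (7) equals $\int\Phi(u+v)\bar q$, so (7) follows. ∎

### A.3 The clipped wavelet estimator

Write $\hat q=\sum_aU_a$, with one block for each group of observations. The blocks are $\hat g$ and the functions $\sum_A\hat\beta_A^b\psi_A^b$, one for each $(j,b)$. They lie in orthogonal subspaces and are independent, also conditionally on $\mathcal G$. Let $n_a$ be the size of the group and $k_a$ the dimension of the subspace. Summing geometric series gives
$$\sum_a\frac{k_a}{n_a}\lesssim\frac kn,\qquad\sum_a\frac{k_a}{n_a^2}\lesssim\frac k{n^2}.\tag{8}$$

**Lemma 1.** $\|\bar q-f\|\lesssim k^{-\alpha/d}$.

*Proof.* Since $f_{j_0}\ge7c_0/8$, Hoeffding's inequality gives $\hat g=\tilde g$ outside an event of probability $Ce^{-cn}$. Both functions are bounded, so $\|\mathbb E\hat g-f_{j_0}\|\lesssim e^{-cn}\lesssim k^{-\alpha/d}$.

Fix a coefficient $\beta=\beta_A^b$ of level $j$. The variables $\xi_i=\varepsilon_i\mathbf 1\{X_i\in A\}$ take values in $\{-1,0,1\}$, are nonzero with probability at most $C_0/k_j$, and have mean $\beta/(Kk_j)$. Thus $\mathbb E\tilde\beta=\beta$.

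For $x\in[0,1]$, let $\mathbb E_x$ refer to the law in which the mean of each $\xi_i$ is multiplied by $x$ and $\mathbb P(\xi_i\ne0)$ is unchanged. The function $e(z)=z-\operatorname{clip}(z)$ is odd, 1-Lipschitz and zero on $[-a_j,a_j]$. By symmetry, $\mathbb E_0e(\tilde\beta)=0$. If $Z$ is $\tilde\beta$ with one summand removed, then
$$\Big|\frac{\mathrm d}{\mathrm dx}\mathbb E_xe(\tilde\beta)\Big|=\frac{n_j|\beta|}{2Kk_j}\,\Big|\mathbb E_x\Big[e\Big(Z+\frac K{L_j}\Big)-e\Big(Z-\frac K{L_j}\Big)\Big]\Big|\le|\beta|\,\mathbb P_x\Big(|Z|>a_j-\frac K{L_j}\Big).$$
As $|\mathbb E_xZ|\le C_12^{-j\alpha}$, the last event implies $|Z-\mathbb E_xZ|>L_j^{-1/4}/2$. By Bernstein's inequality, its probability is at most $2e^{-c\sqrt{L_j}}$. Hence $|\mathbb E\hat\beta-\beta|\lesssim2^{-j\alpha}e^{-c\sqrt{L_j}}$. The wavelet levels contribute a squared bias of order at most
$$\sum_{j_0\le j<J}2^{-2j\alpha}e^{-2c\sqrt{L_j}}+\sum_{j\ge J}2^{-2j\alpha}\lesssim2^{-2J\alpha},$$
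because $L_j\gtrsim2^{3(J-j)d/4}$. ∎

**Lemma 2.** *For every block and every $g\in L^2$,*
$$\log\mathbb E\exp\langle g,U_a-\mathbb EU_a\rangle\le C\|g\|^2/n_a.$$
*The same holds with both expectations conditioned on $\mathcal G$. In particular, $\mathbb E\|U_a-\mathbb EU_a\|^2\lesssim k_a/n_a$.*

*Proof.* Replacing one observation changes $\hat g$ by $O(1/n)$ in $L^2$, since projection onto a convex set is a contraction. The bounded differences inequality handles this block.

For block $(j,b)$, we have $\langle g,U_a\rangle=\sum_At_A\hat\beta_A^b$, where $t_A=\langle g,\psi_A^b\rangle$. Bessel's inequality gives $\sum_At_A^2/L_j\le\|g\|^2/n_j$. Since $|\hat\beta_A^b|\le1$, a cube with $|t_A|>L_j$ contributes at most $2|t_A|\le2t_A^2/L_j$ to the centered sum.

Let $h=K|t_A|/L_j$ on each remaining cube $A$, and $h=0$ elsewhere. Replacing $(X_i,\varepsilon_i)$ by $(X_i',\varepsilon_i')$ changes the sum over the remaining cubes by at most $h(X_i)+h(X_i')$. Its Doob martingale differences therefore satisfy $|\Delta_i|\le h(X_i)+\mathbb Eh(X_i)\le2K$. Consequently,
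$$\log\mathbb E[e^{\Delta_i}\,|\,\text{past}]\le C\,\mathbb Eh(X_i)^2\lesssim\frac1{k_jL_j^2}\sum_At_A^2.$$
Summing over the $n_j$ observations proves the bound. Given $\mathcal G$, the same argument applies to the undisclosed observations. The variance bound follows by summing over an orthonormal basis. ∎

*Proof of Theorem 2(3).* Since $\hat q\ge c_0/4$, Lemmas 1 and 2 and (8) give
$$\mathbb E\,\mathrm{KL}(f\|\hat q)\lesssim\mathbb E\|\hat q-f\|^2\lesssim k^{-2\alpha/d}+k/n.$$
It remains to prove the second bound in (7). By orthogonality, its left side is at most a constant times
$$\sum_a\mathbb E\big\|\mathbb E[U_a|\mathcal G]-\mathbb EU_a\big\|^2+\sum_a\mathbb E\big\|\mathbb E[U_a|\mathcal H_i]-\mathbb E[U_a|\mathcal G]\big\|^2.\tag{9}$$

A nonconstant term of the Hoeffding decomposition of $U_a$ survives conditioning on $\mathcal G$ only if all its indices are disclosed. This has probability at most $\ell/n$. So the first sum is $\lesssim\sum_a\ell k_a/(nn_a)$.

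For the second sum, Lemma 2 and the Donsker–Varadhan inequality give, for all $g$,
$$\big\langle g,\mathbb E[U_a|\mathcal H_i]-\mathbb E[U_a|\mathcal G]\big\rangle\le\mathrm{KL}\big(\mathrm{Law}(U_a|\mathcal H_i)\,\big\|\,\mathrm{Law}(U_a|\mathcal G)\big)+C\|g\|^2/n_a.$$
Optimizing over $g$ and taking expectations bounds the $a$-th term by $(4C/n_a)\,I(U_a;Y|\mathcal G)$, where $Y=(Y_1,\dots,Y_m)$.

Let $U_{-a}$ denote the other blocks. The function $\hat q-U_a+\mathbb EU_a$ depends only on $U_{-a}$, and it is a density bounded below by $c_0/4$. By conditional independence of the blocks,
$$I(U_a;Y|\mathcal G)\le I(U_a;Y|\mathcal G,U_{-a})\le m\,\mathbb E\,\mathrm{KL}(\hat q\,\|\,\hat q-U_a+\mathbb EU_a)\lesssim\frac{mk_a}{n_a}.$$
Thus (9) is $\lesssim(m+\ell)\sum_ak_a/n_a^2$, and (8) completes the proof. ∎

## B Proof details for lower bounds

Fix a sampler and put $\delta=\mathcal E(Q)$. We may assume that $Q$ is supported on the cube: sending all outside points to one point of the cube increases neither $\mathcal E_f$ nor $H(Q,f)$. We repeatedly use the following fact. For each $f$, a statistic of the visible points that is bounded by $M$ has expectations under generated and real data that differ by at most $2M\delta$.

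Fix a nonzero smooth function $w$, compactly supported in $(0,1)^d$, with $|w|\le1$. Take it odd under $x_1\mapsto1-x_1$ and nonnegative for $x_1>1/2$. Divide the cube into $k$ congruent cubes $A_j$, and let $w_j$ be $w$ rescaled to $A_j$ with unchanged height. Put
$$f_\theta=1+\sum_{j\le k}\theta_jw_j.$$
Each $A_j$ has mass $1/k$ under $f_\theta$. Throughout, $\|\theta\|_\infty\le\eta$, where
$$\eta\le\gamma\,(k^{-\alpha/d}\wedge m^{-1/2})\tag{10}$$
and $\gamma\le1/2$ is a small constant. Then $f_\theta\in\mathcal F_\alpha$.

### B.1 Some useful lemmas

Split $A_j$ along the first coordinate into two equal cells $A_j^\pm$. Their masses under $f_\theta$ are $(1\pm\varkappa\theta_j)/(2k)$, where $\varkappa=\int|w|\in(0,1]$. Put $q_j=Q(A_j^+)-Q(A_j^-)$.

Let $\theta=\eta\sigma$ with $\sigma$ uniform on $\{\pm1\}^k$. The likelihood factorizes, so the $\sigma_j$ are independent given the data and $Q$. Their conditional means are
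$$\mu_j=\tanh\Lambda_j,\qquad\Lambda_j=\sum_{i\le n}\operatorname{artanh}(\eta w_j(X_i)).$$
Given $\sigma$, each summand is bounded by $2\eta$ and is nonzero with probability at most $1/k$. Since $w$ is odd, its mean is at most $2\eta^2/k$ in absolute value. Hence
$$\mathbb E\|\mu\|^2\le8n\eta^2\qquad\text{if }n\eta^2\le k.\tag{11}$$

**Lemma 3 (the sampler must follow the bumps).** *There is $c>0$, independent of $\gamma$, such that*
$$c\,\eta\sqrt m\le2\delta+\mathbb E\Big[1\wedge\sqrt m\sum_j|q_j||\mu_j|\Big].$$

*Proof.* Let $g_\sigma=\pm\sigma_j$ on $A_j^\pm$, let $\tau=m^{-1/2}$, and consider the statistic $\sin(\tau\sum_ig_\sigma(Y_i))$. If the $Y_i$ are i.i.d. and $g_\sigma(Y_i)$ has mean $b$, its expectation is
$$\Psi(b)=\operatorname{Im}(\cos\tau+\mathrm ib\sin\tau)^m.$$
On $[-1,1]$, the function $\Psi$ is odd, bounded by 1 and $\sqrt m$-Lipschitz.

For real data, $b=\varkappa\eta$. The power then has modulus at least $\cos^m\tau\ge1/2$. Its argument is $m\arctan(b\tan\tau)\asymp\eta\sqrt m$, which is at most $\pi/2$ by (10). Thus $\Psi(\varkappa\eta)\ge c\eta\sqrt m$.

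For generated data, $b=\langle\sigma,q\rangle$. Given the data and $Q$, couple $\sigma$ with a uniform sign vector $\sigma'$ so that $\mathbb P(\sigma_j\ne\sigma_j')=|\mu_j|/2$. By oddness, $\Psi(\langle\sigma',q\rangle)$ has conditional mean zero. So the conditional mean of $\Psi(\langle\sigma,q\rangle)$ is at most $1\wedge\sqrt m\sum_j|q_j||\mu_j|$. Compare the two expectations for each $\sigma$ and average. ∎

**Lemma 4 (birthday inequality).** *Let $m\ge2$ and $k\le m^2$. Let $u$ be uniform on $2k$ points, and let $\pi$ be any random probability vector on these points. If $\mathrm{d_{TV}}(\mathbb E\pi^{\otimes m},u^{\otimes m})\le\delta$, then*
$$\mathbb E\big[1\wedge m\sqrt k\,\|\pi-u\|^2\big]\le C\delta$$
*for a universal constant $C$.*

*Proof.* Put $v=\pi-u$, $a=m/\sqrt k\ge1$ and $D=m\sqrt k\|v\|^2$, so that $m^2\|v\|^2=aD$. For fixed $\pi$, let $\Gamma_{m'}$ count the equal pairs among $m'\le m$ draws. The formulas for the mean and variance of a U-statistic give
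$$\mathbb E\Gamma_{m'}=\binom{m'}2\Big(\frac1{2k}+\|v\|^2\Big),\qquad\operatorname{Var}\Gamma_{m'}\le m^2\|\pi\|^2+m^3\sum_j\pi_jv_j^2\le3a^2(1+D^{3/2}).\tag{12}$$
The last step uses $\sum_j\pi_jv_j^2\le\|v\|^2/k+\|v\|^3$.

*Step 1: large values of $D$.* We claim that $\mathbb P(D>D_0)\le8\delta$ for a universal $D_0\ge9$. If $m\le3$, then $D\le9$ always. Otherwise take $m'=\lfloor m/2\rfloor$, so that $\binom{m'}2\ge m^2/25$. Let $G(\pi)$ be the probability, under $\pi$, of the event
$$\Gamma_{m'}>\binom{m'}2\frac1{2k}+\frac{aD_0}{50}.$$
For large $D_0$, (12) and Chebyshev's inequality give $G(u)\le1/4$, and $G(\pi)\ge3/4$ whenever $D>D_0$.

Let $g_1,g_2$ be the indicators of this event on two disjoint batches. The statistic $(g_1-G(u))(g_2-G(u))$ is bounded by 1. Its mean is zero under $u^{\otimes m}$ and is $\mathbb E(G(\pi)-G(u))^2\ge\frac14\mathbb P(D>D_0)$ under the mixture. This proves the claim.

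*Step 2: small values of $D$.* Put $\Gamma_*=\binom{m-2}2/(2k)$ and $\tau=\epsilon/a$, with $\epsilon$ a small constant. Fix $\pi$ with $D\le D_0$. For $x\in[0,1]$, let $h(x)$ be the expectation of $\sin(\tau(\Gamma_m-\Gamma_*))$ under $(u+xv)^{\otimes m}$. Since the statistic is invariant under relabeling and $\sum_jv_j=0$, we have $h'(0)=0$.

Let $N_j$ be the counts of $m-2$ draws from $u+xv$, and put $S=\Gamma_{m-2}-\Gamma_*$. Adding draws at $j$ and $l$ creates $N_j+N_l+\mathbf 1\{j=l\}$ equal pairs. With $Z=\sum_jv_je^{\mathrm i\tau N_j}$, it follows that
$$\frac{h''(x)}{m(m-1)}=2\sin\frac\tau2\,\sum_jv_j^2\,\mathbb E\cos\Big(\tau\big(S+2N_j+\tfrac12\big)\Big)+\operatorname{Im}\mathbb E\big[e^{\mathrm i\tau S}Z^2\big].\tag{13}$$
In the rest of this step, $C$ depends only on $D_0$. By (12), $\mathbb E|S|\le Ca$. Also $m(u+xv)_j\le m/k+m\|v\|\le Ca$. Since $\cos y\ge1-|y|$, the first term of (13) is at least $(1-C\epsilon)\tau\|v\|^2$.

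Moving one draw from $j$ to $l$ changes $Z$ by at most $\tau(|v_j|+|v_l|)$. By the Efron–Stein inequality,
$$\mathbb E|Z-\mathbb EZ|^2\le2m\tau^2\sum_j(u+xv)_jv_j^2\le C\epsilon\tau\|v\|^2.$$
The expectation $\mathbb Ee^{\mathrm i\tau N_j}$ is an $m\tau$-Lipschitz function of $(u+xv)_j$. Using $\sum_jv_j=0$ again, we get $|\mathbb EZ|\le m\tau\|v\|^2$, so $|\mathbb EZ|^2\le D_0\epsilon\tau\|v\|^2$.

For small $\epsilon$, (13) is therefore at least $\tau\|v\|^2/2$. This gives $h''\ge\epsilon D/4$ and $h(1)-h(0)\ge\epsilon D/8$. Averaging over $\pi$,
$$2\delta\ge\frac\epsilon8\,\mathbb E[D;D\le D_0]-2\,\mathbb P(D>D_0).$$
Together with Step 1, this proves the lemma. ∎

### B.2 Proof of Theorem 3(1)

Let $\rho_k$ be the claimed lower bound, and choose $\eta=\gamma\rho_k/\sqrt m$. Then (10) holds. Since $\rho_k^2\le\rho_k\le m\sqrt k/n$, we also have $n\eta^2/k\le\gamma^2$.

Let $v\in\mathbb R^{2k}$ be the difference between the cell masses of $Q$ and $f_\theta$, and put $D=m\sqrt k\|v\|^2$. For fixed $\sigma$, replace each $Y_i$ independently, with probability $1/2$, by a draw from $f_{-\theta}$, and record its cell. This sends $f_\theta$ to $u$ and $Q$ to $u+v/2$. Data processing and Lemma 4 give $\mathbb E[1\wedge D]\lesssim\delta$.

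We have $\|q\|\le\sqrt2\|v\|+\eta/\sqrt k$. In Lemma 3, bound the integrand by 1 on $\{D>1\}$, and use Cauchy–Schwarz and (11) on $\{D\le1\}$. This gives
$$\eta\sqrt m\lesssim\delta+\sqrt m\,\Big(\sqrt{\frac\delta{m\sqrt k}}+\frac\eta{\sqrt k}\Big)\eta\sqrt n.$$
Dividing by $\eta\sqrt m$ yields $1\lesssim\delta/(\gamma\rho_k)+\sqrt{\delta/\rho_k}+\gamma$, with a constant independent of $\gamma$. For small $\gamma$, this forces $\delta\gtrsim\rho_k$. ∎

### B.3 Proof of Theorem 3(2)

Let $\rho_k$ be the claimed lower bound. Put
$$\eta=\gamma\rho_k/\sqrt m,\qquad a=\sqrt{\ell/k},\qquad b=m\wedge k.$$
Then (10) holds and $\eta a\le\gamma\ell/n\le1$. The assumptions $k\le m\ell$ and $\ell\ge1$ give $b^{-1/2}\le a$.

By randomly permuting its input, we may assume that the sampler is symmetric and that $X_1,\dots,X_\ell$ are the disclosed points. Let $\theta$ be uniform on $[-\eta,\eta]^k$. Write $\mathbb E$ for the experiment in which $Y$ is generated by the sampler. Write $\mathbb E^0$ for the one in which $Y\sim f_\theta^{\otimes m}$ independently of the data, given $\theta$.

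Let $z(x)=\nabla_\theta\log f_\theta(x)$, so that $z_j=w_j/(1+\theta_jw_j)$. Then
$$|z_j|\le2\cdot\mathbf 1_{A_j},\qquad|z_j-w_j|\le2\eta\mathbf 1_{A_j},\qquad\partial_{\theta_j}z_j=-z_j^2.$$

**A stopped vector field.** Define
$$W_j=\sum_{i\le m}w_j(Y_i),\qquad\zeta_j=\frac{\operatorname{sign}W_j}{\sqrt b},\qquad V_j=\Big(1-\frac{\theta_j^2}{\eta^2}\Big)\zeta_j,\qquad\Theta=\frac{\langle\zeta,\theta\rangle}\eta,$$
with $\operatorname{sign}0=0$. At most $b$ coordinates of $\zeta$ are nonzero, so $\|\zeta\|\le1$. Let $N_{j,i}$ be the number of $X_1,\dots,X_i$ in $A_j$, and put
$$M_i=\sum_{i'\le i}\langle V,z(X_{i'})\rangle,\qquad G_i=\sum_j\zeta_j^2\Big(\Big|\sum_{i'\le i}w_j(X_{i'})\Big|+\eta N_{j,i}\Big).$$
Note that $G_i$ does not depend on $\theta$, and that $|M_{i+1}-M_i|\le2a$. Differentiating in $\theta$ gives
$$\operatorname{div}V=-2\Theta/\eta,\qquad|\langle V,\nabla\Theta\rangle|\le1/\eta,\qquad|\langle V,\nabla M_i\rangle|\le8G_i/\eta.\tag{14}$$

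Let $M_i^*$ and $G_i^*$ be the running maxima of $|M_i|$ and $G_i$. Let $h(x)=1\wedge(2-x)_+$. For a large constant $R\ge1$, set
$$\chi_i=h\Big(\frac{|\Theta|}R\Big)\,h\Big(\frac{M_i^*}{Ra}\Big)\,\mathbf 1\{G_i^*\le Ra\},\qquad F_i=\operatorname{div}(\chi_iV)+\chi_iM_i.$$
The weight $\chi_i$ is Lipschitz in $\theta$ and nonincreasing in $i$. By (14), for almost every $\theta$,
$$|F_i|\le\frac{4R}\eta+\frac9\eta+2Ra\le\frac{15R}\eta.\tag{15}$$

**Integration by parts.** The component $V_j$ vanishes at $\theta_j=\pm\eta$. So the divergence of $\chi_iV$ times the likelihood integrates to zero over $\theta$.

In the first experiment, the law of $Y$ given the data does not involve $\theta$. Hence $\mathbb E[\operatorname{div}(\chi_iV)+\chi_iM_n]=0$. By the symmetry of the sampler, for $0\le i<\ell$,
$$\mathbb EF_i+(n-i)\,\mathbb E[\chi_i(M_{i+1}-M_i)]=0.$$
In the second experiment, use the likelihood of $(X_1,\dots,X_i,Y)$. This gives
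$$\mathbb E^0F_i+\mathbb E^0[\chi_iS]=0,\qquad S=\sum_{i'\le m}\langle V,z(Y_{i'})\rangle.$$
For each $\theta$, $F_i$ is a statistic of the visible points. Therefore (15) yields
$$(n-i)\,\mathbb E[\chi_i(M_{i+1}-M_i)]\ge\mathbb E^0[\chi_iS]-30R\delta/\eta.\tag{16}$$

**The main term.** We show that $\mathbb E^0[\chi_iS]\ge c\sqrt m$. Put $U=\langle V,W\rangle$. Then $0\le U\le\|W\|$ and $|S-U|\le2\eta m\le2\gamma\sqrt m$.

Let $\lambda=m/k$. Given $\theta$, the variable $W_j$ is a sum of $m$ i.i.d. bounded terms, each nonzero with probability at most $1/k$. Its variance has order $\lambda$, and its squared mean is at most $\lambda^2\eta^2\le\lambda$. Its second moment thus has order $\lambda$, and its fourth moment is $\lesssim\lambda+\lambda^2$. By Hölder's inequality, its first absolute moment is $\gtrsim\lambda/\sqrt{1+\lambda}$. Since $b(1+\lambda)\le2m$, we get
$$\mathbb E^0U\gtrsim\frac{k\lambda}{\sqrt{b(1+\lambda)}}\gtrsim\sqrt m,\qquad\mathbb E^0U^2\lesssim m.\tag{17}$$

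The weight $\chi_i$ differs from 1 only on the following three events.

- *$|\Theta|>R$.* If $Y$ were uniform and independent of $\theta$, the second moment of $\Theta$ would be at most 1. By Pinsker's inequality, the actual law of $(\theta,Y)$ is within $\eta\sqrt m\le\gamma$ of that law. So this event has probability at most $R^{-2}+\gamma$.
- *$M_\ell^*>Ra$.* Given $(\theta,Y)$, the sequence $M_i$ is a martingale, and $M_\ell$ has second moment at most $4a^2$. The probability is at most $4/R^2$.
- *$G_\ell^*>Ra$.* Doob's inequality, applied for each $j$, gives $\mathbb E^0G_\ell^*\le2a+2\eta a^2\le4a$. The probability is at most $4/R$.

For large $R$ and small $\gamma$, (17) and Cauchy–Schwarz now give
$$\mathbb E^0[\chi_iS]\ge\mathbb E^0U-\sqrt{\mathbb E^0U^2\cdot\mathbb P^0(\chi_i\ne1)}-2\gamma\sqrt m\ge c\sqrt m.$$

**The test.** If $30R\delta/\eta\ge c\sqrt m/2$, then $\delta\gtrsim\eta\sqrt m\asymp\rho_k$ and we are done. Otherwise, (16) shows that
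$$\Xi=\sum_{i=0}^{\ell-1}\chi_i(M_{i+1}-M_i)$$
satisfies $\mathbb E\Xi\ge c\ell\sqrt m/(2n)$. Under real data, $\Xi$ is a martingale transform, so $\mathbb E^0\Xi=0$.

Finally, $\Xi$ is bounded. Since the weights are nonincreasing, $\Xi=\int_0^1M_{i(x)}\,\mathrm dx$, where $i(x)=\#\{0\le i<\ell:\chi_i>x\}$. If $i(x)\ge1$, then $\chi_{i(x)-1}>0$, which gives $|M_{i(x)}|\le2Ra+2a$. Thus $|\Xi|\le4Ra$, and
$$8Ra\,\delta\ge\frac{c\ell\sqrt m}{2n}.$$
This says that $\delta\gtrsim\sqrt{m\ell k}/n\ge\rho_k$. ∎

## C Proof details for the score matching trade-off

*Proof of Theorem 4.* Suppose $\sup_f\mathbb EH^2(Q,f)\le r$. We use the setting of Section B.1. Let $k$ be the smallest $d$-th power that is at least $C_2nr$, for a large constant $C_2\ge1$, and take equality in (10). Since $k\ge n^{d/(2\alpha+d)}$, we have $n\eta^2/k\le\gamma^2$, so (11) applies. If $c_2$ is small in terms of $C_2$, then $k\le n$.

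Write $H=H(Q,f_\theta)$. For each of the $2k$ cells $A$, put $h_A=|\sqrt{Q(A)}-\sqrt{f_\theta(A)}|$. Then $\sum_Ah_A^2\le H^2$ and $|Q(A)-f_\theta(A)|\le h_A^2+2h_A/\sqrt k$. It follows that
$$\sum_j|q_j||\mu_j|\le\frac{\eta\|\mu\|}{\sqrt k}+\frac{2\sqrt2\,H\|\mu\|}{\sqrt k}+H^2\|\mu\|_\infty.$$
By (11), the first two terms have expectation $\lesssim\eta(\gamma+C_2^{-1/2})$.

For the third term, $|\mathbb E[\Lambda_j|\sigma]|\le2n\eta^2/k\le2\eta\sqrt{n/k}$, and $n/k\le1/r$. By Bernstein's inequality and a union bound,
$$\|\mu\|_\infty\lesssim\eta\big(\sqrt{r^{-1}\log n}+\log n\big)$$
outside an event of probability $2n^{-3}$. On that event, use $H^2\le2$ and $\|\mu\|_\infty\le2\eta n$. Altogether,
$$\mathbb E\sum_j|q_j||\mu_j|\lesssim\eta\Big(\gamma+C_2^{-1/2}+\sqrt{r\log n}+r\log n+n^{-2}\Big),$$
with a constant independent of $\gamma$, $C_2$ and $c_2$.

Note that $n^{-2}\le r$. Choose $\gamma$ small, $C_2$ large, and then $c_2$ small. The expectation in Lemma 3 is then at most half of that lemma's left side. Hence $\delta\gtrsim\eta\sqrt m$, which is (6).

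For a diffusion model, (2) gives $\mathbb EH^2(Q,f)\le\mathbb E\,\mathrm{KL}(f\|Q)\le(d+1)r/2$. So the bound just proved applies after decreasing $c_2$. This proves part 1.

For part 2, decrease $c_2$ so that $nr\le c_1n$. De Bruijn's identity and Theorem 2(3) give $\mathcal R(\hat s)\lesssim(nr)^{-2\alpha/d}+r\lesssim r$. Since $k=nr\le k_*$, the first term of (5) dominates the second. ∎

*Proof of Corollary 5.* Integrating (3) gives $\mathcal R(\hat s)\le Cn^{-2\alpha/(2\alpha+d)}$, so the lower bound follows from Theorem 4(1). For the upper bound, condition on the training data and on $Q$. Pinsker's inequality and (2) give
$$\mathcal E_f(Q)\le\mathbb E\,\mathrm{d_{TV}}(Q^{\otimes m},f^{\otimes m})\le\sqrt{m\,\mathbb E\,\mathrm{KL}(f\|Q)}\lesssim\sqrt m\,n^{-\frac\alpha{2\alpha+d}}.\qquad∎$$
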